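# Mode locking of the queue occupancy and server size in a large-batch vacation queue with an optional service

Claude

*Autonomous unpublished manuscript*

## Abstract

Servers that collect work into batches and sleep on a timer are commonly modelled by bulk-service queues with vacations. We ask whether heavier traffic produces larger batches and longer queues in the discrete-time $(a,b)$ queue with batch-size-dependent service, a binomial optional service and queue-length-dependent multiple vacations. We let $a\to\infty$ and assume that service and vacation times have fluctuations of order at most $\sqrt a$, that vacations are non-increasing and not too steep in the queue length, and that the capacity $b$ is not binding in the limit.

The fraction of the server's decisions that start a service converges to a devil's staircase in the arrival rate. The scaled server size has a limit law which is uniform on finitely many points on each plateau, and is carried by a Cantor set elsewhere. The fraction converges at the uniform rate $1/\log a$, and we find the exact constant at the ends of every plateau. Sample the mean batch size at arrival rates spaced $a^{-\gamma}$ apart, with $0<\gamma<1/2$, over an interval not contained in one plateau. The number of peaks is then asymptotic to an explicit constant times $(\log a)^2$. The same holds for the mean queue length if a vacation begun just below the threshold brings asymptotically fewer than $a$ customers on average.

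## 1 Introduction

Gateways, radio interfaces and inference servers save energy by processing work in batches and by sleeping while little work is waiting. A sleeping device typically inspects its buffer only when a timer expires. The size of the next batch then depends on how the timer fits into the time needed to reach the start-up threshold.

Verma and Pradhan (2026) [1] describe such a device by a discrete-time queue with the $(a,b)$ rule. A first essential service (FES) is followed by a second optional service (SOS) for a binomial part of the batch. Service times depend on the batch size, and vacations depend on the queue length. They obtain generating functions for the joint distribution of queue occupancy and server size, and study the dependence on the parameters numerically. We ask what these distributions look like when batches are large, and whether they grow with the arrival rate.

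### 1.1 Literature review

The $(a,b)$ rule is due to Neuts (1967) [2] and the optional service to Madan (2000) [3]. Joint distributions for batch-size-dependent service with vacations were derived by Nandy and Pradhan (2020) [4], by Tamrakar and Banerjee (2022) [5], and in [1]. Takine (2026) [6] solved the case $a=1$, $b=\infty$ with additive service times. These works give exact transforms at fixed parameters.

The closest result on our question is that of Inoue (2021) [7]. For Poisson arrivals, $a=1$, $b=\infty$, no vacations, and service times stochastically increasing in the batch size, he proved that the stationary batch size increases stochastically with the arrival rate.

Our limiting dynamics is an increasing piecewise contraction with one gap. Its rotation number, devil's staircase, and periodic or Cantor attractor are classical. See Keener (1980) [8] and Granados et al. (2017) [9], and, for the affine case, Bugeaud (1993) [10], Laurent and Nogueira (2018) [11] and Janson and Öberg (2017) [12]. We reprove the deterministic facts in the quantitative form that we need, and do not claim them as new.

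Dance and Silander (2017) [13] relate threshold policies for such maps to mechanical words. We use the classical pair of words $0w0$, $1w1$ from the theory of balanced sequences (Lothaire (2002) [14], Chapter 2), and the randomly phased regular sequences of Hajek (1985) [15]. Periodicity and mode locking in deterministic service systems were studied by Chase et al. (1993) [16] and Haxholdt et al. (2003) [17]. Lasota and Mackey (1987) [18] studied a piecewise contraction under noise of fixed size. We know of no earlier result giving the logarithmic rate or the number of oscillations found here.

### 1.2 Motivation and major contribution

A sensitivity plot is useful only if the curve between the sampled points is well behaved. Under assumptions (A1) and (A2) of Section 2, we prove the following. The statements on the mean queue length in items 2 and 3 also need (A3).

1. Up to an error $a^{-1/2+o(1)}$, the scaled stationary queue at completion epochs has an explicit limit law, taken at a slightly shifted arrival rate (Theorem 5.1). This also gives the limiting joint distribution at an arbitrary slot (Theorem 6.1).
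2. Without the shift, the service frequency, mean batch size and mean queue length have scaled error $O(1/\log a)$. This order is attained at the ends of every plateau, where we determine the constant for the frequency (Theorem 7.2).
3. On a grid of mesh $a^{-\gamma}$, $0<\gamma<1/2$, in an interval $J$ of arrival rates, the mean batch size and the mean queue length each have
$$\Big(\frac{3\gamma^2}{\pi^2}\int_J\frac{d\omega(\lambda)}{\chi(\lambda)^2}+o(1)\Big)(\log a)^2$$
peaks (Theorem 8.1). Here $\omega$ is the staircase and $\chi$ is a contraction exponent.

Thus a threshold combined with timed vacations can reverse the monotonicity of [7] an unbounded number of times. The key step is to show that the random sequence of services and vacations is, with overwhelming probability, an exact rotation coding over windows of about $\log a/(2\chi)$ decisions. The experiments in [1] use small thresholds and lie outside our regime.

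### 1.3 Organization of the paper

Section 2 describes the model, and Section 3 derives its embedded recursion. Section 4 studies the possible patterns of services and vacations. Sections 5 and 6 give the distributions at completion epochs and at an arbitrary slot. Performance indices and their sensitivity are treated in Sections 7 and 8. Section 9 works out an example, and Section 10 concludes.

## 2 Description of the mathematical model

- **Arrival process.** Independently in each slot, a group arrives with probability $\lambda$. Group sizes are i.i.d., lie in $\{1,\dots,G\}$ and have mean $\bar g$. We put $m=\lambda\bar g$. Arrivals in a slot are counted before any decision at its end.
- **Service rule.** Let $b=\lfloor\kappa a\rfloor$ with $\kappa>1$ fixed. A free server that finds $Q\ge a$ customers takes $r=\min(Q,b)$ of them into FES, which lasts $S_r$ slots. Each of them then requests SOS independently with probability $p\in(0,1)$. If $y\ge1$ do so, SOS lasts $S_y^O$ slots.
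- **Vacation policy.** A free server that finds $k<a$ customers leaves for $V^{[k]}$ slots and then inspects the queue again.

All durations are positive integers, drawn independently of each other and of the arrivals. The rate $\lambda$ ranges over a compact interval $J\subset(0,1)$.

**(A1) Concentration.** There are nonnegative $C^1$ functions $s_F,s_O,v$ and constants $c_0,C_0>0$ such that
$$E\exp\big(c_0|D-ad|/\sqrt a\big)\le C_0$$
whenever $(D,d)$ is $(S_r,s_F(r/a))$, $(S^O_y,s_O(y/a))$ or $(V^{[k]},v(k/a))$.

This covers deterministic times and negative binomial times with $O(a)$ stages of bounded mean. It excludes a single geometric time with mean of order $a$.

**(A2) Shape.** Put $s(x)=s_F(x)+s_O(px)$. For $\lambda\in J$ and $0\le x\le\kappa$,
$$0<ms'(x)<1,\qquad v(x)>0,\qquad -1<mv'(x)\le0,$$
and in addition $ms(1)<1$ and $1+mv(1)<\kappa$.

The last two conditions say that vacations occur and that the capacity is not binding in the limit. Some statements on the mean queue length need one more condition.

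**(A3) Short vacations.** $mv(1)<1$ for $\lambda\in J$.

Assumptions (A1) and (A2) are in force throughout. Conditions (A2) and (A3) persist on slightly larger intervals of $\lambda$, which we use without comment. Constants $c,C>0$ do not depend on $a$ or $\lambda$. A quantity is *negligible* if it is $O(a^{-k})$ for every $k$, uniformly in $\lambda$. We put $\varepsilon_a=a^{-1/2}(\log a)^2$.

## 3 State of the system and the embedded recursion

A *step* is either one vacation or one FES together with its SOS, if any. Let $aX_n$ be the queue length at the start of step $n$, and let $\mathcal F_n$ be the history up to that time. Put $\sigma(x)=1_{\{x\ge1\}}$ and $\sigma_n=\sigma(X_n)$, so that the letter $1$ denotes a service and $0$ a vacation. Define
$$f_0(x)=x+mv(x),\qquad f_1(x)=ms(x),\qquad x_-=f_1(1),\qquad x_+=f_0(1),\qquad I=[x_-,x_+].$$
Then $0<x_-<1<x_+<\kappa$. We extend $s$ and $v$ from $[0,\kappa]$ to $C^1$ functions on $[0,\infty)$ so that, for suitable constants,
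$$0<\theta\le f_1'\le\rho<1,\qquad \theta\le f_0'\le1,\qquad v\ge v_0>0 .$$

Let $T(x)=f_{\sigma(x)}(x)$ for $x\le\kappa$, and $T(x)=f_1(\kappa)+x-\kappa$ for $x>\kappa$. With $c_1=\min(1-x_-,x_+-1)$,
$$x+c_1\le T(x)\le x_+\quad(x<1),\qquad x_-\le T(x)\le x-c_1\quad(x\ge1).\tag{1}$$
We write $X_{n+1}=T(X_n)+e_{n+1}$.

**Lemma 3.1.** *For large $a$:*

(i) $E[\exp(c\sqrt a\,|e_{n+1}|)\mid\mathcal F_n]\le C$.

(ii) *For each $H$ there is $c_H>0$ such that, for $a$ large depending on $H$, each of the events $\sqrt a\,e_{n+1}>H$ and $\sqrt a\,e_{n+1}<-H$ has conditional probability at least $c_H$ given $\mathcal F_n$.*

(iii) *The chain has a unique stationary law, under which $E\exp(c\sqrt a\,\operatorname{dist}(X_0,I))\le C$.*

*Proof.* Let $D$ be the duration of the step and $A$ the number of arrivals in it. Put $d=v(X_n)$ for a vacation and $d=s(\min(X_n,\kappa))$ for a service. Then
$$ae_{n+1}=(A-mD)+m(D-ad)+O(1).$$
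By (A1) and Hoeffding's inequality for the binomial SOS count, $|D-ad|/\sqrt a$ has a bounded exponential moment. The event that nobody requests SOS has probability at most $(1-p)^a$ and does not affect this bound. Given $D$, Hoeffding's lemma bounds $E\exp(\pm t(A-mD)/\sqrt a)$ by $\exp(t^2G^2D/(8a))$, whose mean is bounded. The Cauchy–Schwarz inequality gives (i).

With probability at least $1/2$ we have $|D-ad|\le C\sqrt a$, and $d\ge c$. The variance of the arrivals in one slot is bounded below. The Berry–Esseen theorem for $A$ given $D$ therefore proves (ii).

The empty state is accessible from every state. Indeed, services without arrivals bring the queue below $a$, vacations with one group each bring it into $[a,a+G)$, and a service without arrivals empties it. By (1), $\operatorname{dist}(Tx,I)\le(\operatorname{dist}(x,I)-c_1)^+$. Hence $W(x)=\exp(c\sqrt a\operatorname{dist}(x,I))$ satisfies $E[W(X_1)\mid X_0]\le C+W(X_0)/2$. Foster's criterion gives (iii). ∎

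From now on the chain is stationary. We put $\omega_a(\lambda)=\Pr(\sigma_0=1)$. We write $aB_a(\lambda)$ for the mean size of an FES batch, and $aL_a(\lambda)$ for the mean queue length at an arbitrary slot.

## 4 Patterns of services and vacations

An *$\varepsilon$-orbit at $\lambda$* is a sequence $x_0,\dots,x_n$ within distance $\varepsilon$ of $I$, with $|x_{j+1}-T(x_j)|\le\varepsilon$. Its *word* is $w=\sigma(x_0)\cdots\sigma(x_{n-1})$, and the *weight* $\|w\|$ is the number of ones. Let $\mathcal W(\lambda,\varepsilon)$ be the set of all such words. It is closed under taking blocks of consecutive letters, and
$$\mathcal W(\lambda',0)\subset\mathcal W(\lambda,C|\lambda'-\lambda|).\tag{2}$$
We always take $\varepsilon$ below a small constant. By Lemma 3.1, any polynomially long stretch of $(X_n)$ is an $\varepsilon_a$-orbit outside an event of negligible probability.

By (1) there is an $R$ such that any $R$ consecutive letters of these words include both a $0$ and a $1$. Call any word with this property *regular*. For $w=w_0\cdots w_{n-1}$ put $f_w=f_{w_{n-1}}\circ\cdots\circ f_{w_0}$.

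For regular $w$ we have $\theta^n\le f_w'\le C\zeta^n$, where $\zeta=\rho^{1/R}<1$. Consequently all such maps send $[0,\kappa]$ into one bounded interval $[0,M]$, with $M\ge\kappa$. Along an $\varepsilon$-orbit,
$$|x_n-f_w(x_0)|\le C\sum_{j=1}^n\zeta^{n-j}|x_j-T(x_{j-1})|\le C\varepsilon.\tag{3}$$
Since $\partial_\lambda f_0\ge c$ and $\partial_\lambda f_1\ge0$, the chain rule gives, for regular words of length at least $R$,
$$c\le\partial_\lambda f_w(x)\le C,\qquad x\in[0,M].\tag{4}$$

Let $x_*<1$ be the fixed point of $f_1$. For $x\ge x_*$ we have $f_1(x)\le x$, and hence $v(f_1(x))\ge v(x)$. Also $f_1(f_0(x))\le f_1(x)+\rho mv(x)$. Therefore
$$f_0(f_1(x))-f_1(f_0(x))\ge\Delta,\qquad x\ge x_*,\tag{5}$$
where $\Delta=(1-\rho)v_0\min_\lambda m>0$. In words, a service followed by a vacation leaves more customers than the opposite order. In an $\varepsilon$-orbit,
$$x_{j+1}\ge f_0(x_-)-2\varepsilon\ \text{ after a }0,\qquad x_{j+1}\le f_1(x_+)+2\varepsilon\ \text{ after a }1.\tag{6}$$
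By (5) at $x=1$, we have $f_0(x_-)-f_1(x_+)\ge\Delta$.

A set of words is *$n$-balanced* if any two of its words of equal length at most $n$ have weights differing by at most one.

**Lemma 4.1.** *There is a constant $C_1$ with the following property. If $f_w'>C_1\varepsilon$ on $[0,M]$ for all $w\in\mathcal W(\lambda,\varepsilon)$ of length at most $n$, then $\mathcal W(\lambda,\varepsilon)$ is $n$-balanced.*

*Proof.* Take a shortest pair of words violating balance. By minimality, the weights of their proper nonempty prefixes differ by exactly one, in favour of the heavier word. The pair is therefore of the form $0w0$, $1w1$.

Let $(x_j)$ and $(x_j')$ be corresponding orbits, and let $k$ be the length of $w$. By (6), $x_1-x_1'\ge\Delta/2$. By (3),
$$x_{k+1}-x'_{k+1}\ge\tfrac12\Delta\min f_w'-C\varepsilon>0$$
if $C_1$ is large. But the last letters say that $x_{k+1}<1\le x'_{k+1}$. ∎

**Lemma 4.2.** *There are a continuous nondecreasing function $\omega(\lambda)\in[1/R,1-1/R]$ and a constant $K$ such that every $w\in\mathcal W(\lambda,\varepsilon)$ of length $n$ satisfies*
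$$n\,\omega(\lambda-K\varepsilon)-1\le\|w\|\le n\,\omega(\lambda+K\varepsilon)+1.$$
*Moreover, $n\omega(\lambda)$ lies between the least and the greatest weight of the words of length $n$ in $\mathcal W(\lambda,0)$.*

*Proof.* For $\varepsilon=0$, the least weight is superadditive in $n$ and the greatest is subadditive. They differ by at most one, by Lemma 4.1. Fekete's lemma defines $\omega(\lambda)$ and proves the assertions for $\varepsilon=0$. If $\lambda'$ is close enough to $\lambda$, then (2) and Lemma 4.1 give $|\omega(\lambda')-\omega(\lambda)|\le3/n$. So $\omega$ is continuous.

Choose $K$ so that raising $\lambda$ by $K\varepsilon$ raises $f_0$ on $[0,\kappa]$, and $f_1$ on $[1,\kappa]$, by at least $\varepsilon$. Let $(x_j)$ be an $\varepsilon$-orbit at $\lambda$. Let $(y_j)$ be the exact orbit at some $\lambda'\ge\lambda+K\varepsilon$, started at the right end of its interval $I$. Let $d_j$ be the number of ones in the first $j$ letters of $y$, minus that number for $x$.

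We claim that $d_j\ge0$, and that $y_j\ge x_j$ whenever $d_j=0$. This holds for $j=0$. If $d_j=0$, then either $d_{j+1}=1$, or the letters agree and $y_{j+1}\ge x_{j+1}$. If $d_j=1$ and $d_{j+1}=0$, then $y$ took a vacation and $x$ a service. In that case (6) and monotonicity in $\lambda$ give
$$y_{j+1}\ge f_0(x_-)\ge f_1(x_+)+2\varepsilon\ge x_{j+1}.$$
This proves the claim, the upper bound, and the monotonicity of $\omega$. For the lower bound, exchange the roles and use the exact orbit at $\lambda-K\varepsilon$ started at the left end of its interval. ∎

Let $U$ be uniform on $[0,1)$. The *rotation coding* of frequency $\nu\in[1/R,1-1/R]$ is the regular sequence
$$\tau_j=\lfloor(j+1)\nu+U\rfloor-\lfloor j\nu+U\rfloor,\qquad j\ge0.$$

**Lemma 4.3.** *Let $\xi_0\cdots\xi_{n-1}$ be a random word, and put $Z_j=\xi_0+\dots+\xi_{j-1}$. Suppose that, with probability at least $1-\eta$, the word lies in a fixed $n$-balanced set closed under taking blocks. Suppose also that $|EZ_j-j\nu|\le\eta$ for $j\le n$. Then the word can be coupled to equal $\tau_0\cdots\tau_{n-1}$ with probability at least $1-3n^2\eta$.*

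*Proof.* Condition on the given set. This changes the law by at most $\eta$ in total variation, and each mean by at most $n\eta$.

The possible vectors $(Z_1,\dots,Z_n)$ are now totally ordered coordinatewise. Otherwise two of them would have differences of opposite signs at some $i<j$, and the blocks between $i$ and $j$ would violate balance. Hence all the $Z_j$ can be realized as nondecreasing functions of a single $U$.

Each $Z_j$ takes at most two consecutive values. So $Z_j=\lfloor z_j+U\rfloor$ almost surely, where $z_j$ is its conditional mean. This differs from $\lfloor j\nu+U\rfloor$ with probability at most $|z_j-j\nu|\le(n+1)\eta$. Summing over $j$ finishes the proof. ∎

We read $\tau_0$ as the present decision and $\tau_j$ as the decision $j$ steps earlier. Define
$$\Phi_{\lambda,\nu}=\lim_{n\to\infty}f_{\tau_1}\circ f_{\tau_2}\circ\cdots\circ f_{\tau_n}(1).\tag{7}$$
The convergence is uniformly geometric, so the law of $(\tau_0,\Phi_{\lambda,\nu})$ is continuous in $(\lambda,\nu)$. Taking $\nu=\omega(\lambda)$, put
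$$\Phi_\lambda=\Phi_{\lambda,\omega(\lambda)},\qquad \chi(\lambda)=-E\log f'_{\tau_0}(\Phi_\lambda).$$
The function $\chi$ is continuous, and $\chi\ge\omega\log(1/\rho)>0$.

**Lemma 4.4.** (i) *For $\nu=\omega(\lambda)$, each word $\tau_n\cdots\tau_0$ of positive probability belongs to $\mathcal W(\lambda,0)$. Almost surely, $\Phi_\lambda\in[1,x_+]$ when $\tau_0=1$.*

(ii) *For each $\delta>0$ there are $\varepsilon_\delta,C_\delta>0$ such that, for all $\lambda$, all $w\in\mathcal W(\lambda,\varepsilon_\delta)$ of length $n$, and all $x\in[0,M]$,*
$$C_\delta^{-1}e^{-(\chi(\lambda)+\delta)n}\le f_w'(x)\le C_\delta e^{-(\chi(\lambda)-\delta)n}.$$

*Proof.* Consider $\varepsilon_k$-orbits at $\lambda_k$ of length $n_k$, where $\varepsilon_k\to0$, $\lambda_k\to\lambda$ and $n_k\to\infty$. Fix $n$ and choose $j$ uniformly from $\{n,\dots,n_k-1\}$. For large $k$, the reversed word $\sigma(x_j)\cdots\sigma(x_{j-n})$ lies in an $(n+1)$-balanced set, by Lemma 4.1. By Lemma 4.2, the expected sum of its first $i$ letters tends to $i\omega(\lambda)$. Lemma 4.3 shows that its law converges to that of $\tau_0\cdots\tau_n$.

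By (3), $x_j$ is within $C(\zeta^n+\varepsilon_k)$ of the image of $1$ under the preceding $n$ letters. Letting $n\to\infty$, we conclude that the empirical law of $(\sigma(x_j),x_j)$ converges to the law of $(\tau_0,\Phi_\lambda)$. Taking exact orbits at $\lambda$ proves (i).

For $x\in[0,M]$, the image of $x$ under the first $j$ letters is within $C(\zeta^j+\varepsilon_k)$ of $x_j$. The chain rule now gives $n_k^{-1}\log f_w'(x)\to-\chi(\lambda)$, uniformly in $x$. By compactness of the parameter interval and continuity of $\chi$, (ii) holds for all sufficiently long words. Shorter words are absorbed in $C_\delta$. ∎

For a reduced fraction $\ell/q$, we call the interval $\omega^{-1}(\ell/q)$ a *plateau of order $q$*.

**Lemma 4.5.** *Let $\delta>0$ and $\lambda<\lambda'$.*

(i) *If $\omega(\lambda)<\ell/q<\omega(\lambda')$, then $\lambda'-\lambda\ge c_\delta e^{-(\chi(\lambda)+\delta)q}$.*

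(ii) *If $n>R$ and $[\omega(\lambda),\omega(\lambda')]$ contains no fraction with denominator at most $n$, then $\lambda'-\lambda\le C_\delta e^{-(\chi(\lambda)-\delta)n}$.*

*Proof.* (i) By Lemma 4.2, some word of length $q$ in $\mathcal W(\lambda,0)$ has weight at most $\ell-1$, and some such word in $\mathcal W(\lambda',0)$ has weight at least $\ell+1$. Thus $\mathcal W(\lambda,C(\lambda'-\lambda))$ is not $q$-balanced. Apply Lemmas 4.1 and 4.4(ii). If $\lambda'-\lambda$ is too large for these lemmas, the bound is trivial.

(ii) Let $\nu$ be $\omega(\lambda)$ or $\omega(\lambda')$. For $U$ near $0$ we have $\tau_0=0$, and for $U$ near $1$ we have $\tau_0=1$. In all four cases
$$\tau_j=\lfloor(j+1)\nu\rfloor-\lfloor j\nu\rfloor,\qquad 1\le j<n,$$
and these letters form the same word $w=\tau_{n-1}\cdots\tau_1$. By Lemma 4.4(i), $w1\in\mathcal W(\lambda,0)$ and $w0\in\mathcal W(\lambda',0)$. Indicating the parameter by a superscript and using (4), we find $x,x'\in[0,\kappa]$ with
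$$f_w^{\lambda}(x)\ge1>f_w^{\lambda'}(x')\ge f_w^{\lambda}(x')+c(\lambda'-\lambda).$$
Now apply the upper bound of Lemma 4.4(ii). ∎

By (i), every rational in the interior of $\omega(J)$ has a plateau of positive length. By (ii), the plateaus of order at most $n$ leave uncovered $O(n^2)$ intervals of length at most $Ce^{-cn}$. Hence $\omega$ is locally constant and rational outside a set of Hausdorff dimension zero. It is a devil's staircase whenever it is not constant.

## 5 Stationary distribution at service/vacation completion epoch

**Theorem 5.1.** *For large $a$ and each $\lambda\in J$ there is $\lambda_a$ with $|\lambda_a-\lambda|\le K\varepsilon_a$ such that $\omega_a(\lambda)-\omega(\lambda_a)$ is negligible. For every $\delta>0$, the stationary chain at $\lambda$ can be coupled with the rotation coding of frequency $\omega(\lambda_a)$ so that, outside an event of negligible probability,*
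$$\sigma_0=\tau_0\qquad\text{and}\qquad|X_0-\Phi_{\lambda_a}|\le a^{-1/2+\delta}.$$

*Proof.* Apply Lemma 4.2 to $a^k$ consecutive steps, for arbitrary $k$, and take expectations. Up to a negligible error,
$$\omega(\lambda-K\varepsilon_a)\le\omega_a(\lambda)\le\omega(\lambda+K\varepsilon_a).$$
The intermediate value theorem provides $\lambda_a$.

Assume $\delta<1$ and take $n=\lfloor(1-\delta)\log a/(2\chi(\lambda))\rfloor$. By Lemma 4.4(ii), for large $a$ and $w\in\mathcal W(\lambda,\varepsilon_a)$, we have on $[0,M]$
$$f_w'\ge a^{-1/2+\delta/4}\ \text{ for lengths at most }n+1,\qquad f_w'\le a^{-1/2+3\delta/4}\ \text{ for length }n.$$
So $\mathcal W(\lambda,\varepsilon_a)$ is $(n+1)$-balanced. Lemma 4.3 couples $\sigma_0\sigma_{-1}\cdots\sigma_{-n}$ with $\tau_0\tau_1\cdots\tau_n$, with negligible probability of failure.

On success, put $w=\sigma_{-n}\cdots\sigma_{-1}$. By (3), $X_0=f_w(X_{-n})+O(\varepsilon_a)$. By (7), $\Phi_{\lambda,\omega(\lambda_a)}=f_w(z)$ for some $z\in[0,M]$. These two quantities therefore differ by $O(a^{-1/2+3\delta/4})$. Finally, (4) gives $\Phi_{\lambda,\omega(\lambda_a)}-\Phi_{\lambda_a}=O(\varepsilon_a)$. ∎

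Let $\mu_\lambda$ be the law of $\Phi_\lambda$ given $\tau_0=1$. It is continuous in $\lambda$. By Theorem 5.1, the FES batch size divided by $a$ converges in law to $\mu_\lambda$.

To describe this law, condition on $\tau_0=1$. Then $U=1-\nu+\nu t$ with $t$ uniform on $[0,1)$, and
$$Z_j:=\tau_1+\dots+\tau_j=\lfloor(j+t)\nu\rfloor .$$
Write $Y_{\lambda,\nu}(t)$ for the corresponding value of (7).

**Lemma 5.2.** *Fix $\lambda$. If $(\nu,t)$ and $(\nu',t')$ satisfy $Z_j\le Z_j'$ for all $j$, then*
$$Y_{\lambda,\nu}(t)-Y_{\lambda,\nu'}(t')\ge\Delta\sum_{j\ge1}\theta^{j-1}(Z_j'-Z_j).\tag{8}$$
*For $\nu<\nu'$ we have $Y_{\lambda,\nu}\ge Y_{\lambda,\nu'}$ pointwise, and*
$$c(\nu'-\nu)\le E(Y_{\lambda,\nu}-Y_{\lambda,\nu'})\le C(\nu'-\nu).\tag{9}$$

*Proof.* Truncate (7) at $n$. Turn $\tau_1\cdots\tau_n$ into $\tau_1'\cdots\tau_n'$ by moving its ones to the left, one place at a time and leftmost one first. New ones enter at position $n$. Each move raises one $Z_j$ by one.

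For $j<n$, the move replaces $f_0\circ f_1$ by $f_1\circ f_0$. All arguments lie in the invariant set $[x_*,\infty)$, so (5) applies. For $j=n$, the move replaces $x_+$ by $x_-$, and $x_+-x_-\ge\Delta$. In either case the value falls by at least $\Delta\theta^{j-1}$. Letting $n\to\infty$ gives (8).

The first one occurs at position $\lceil1/\nu-t\rceil\le R$, whose mean is $1/\nu$. Hence $\sum_{j\le R}E(Z_j'-Z_j)\ge1/\nu-1/\nu'$, which gives the lower bound in (9). If the two sequences first differ at $j$, the values differ by at most $C\zeta^j$. Also $\Pr(Z_j\ne Z_j')\le C(j+1)(\nu'-\nu)$. Summing over $j$ gives the upper bound. ∎

**Theorem 5.3.** *If $\omega(\lambda)=\ell/q$ in lowest terms, then $\mu_\lambda$ is uniform on exactly $\ell$ points. If $\omega(\lambda)$ is irrational, then $\mu_\lambda$ has no atoms, and its support is a Cantor set of Hausdorff dimension zero.*

*Proof.* Each $Z_j$ is nondecreasing in $t$. By (8), different sequences $(Z_j)$ give different values of $Y$.

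In the rational case, $Z_j=\lfloor(j\ell+\lfloor\ell t\rfloor)/q\rfloor$. Since $j\ell$ runs through all residues modulo $q$, there are exactly $\ell$ sequences, and they are equally likely.

In the irrational case, the multiples of $\omega(\lambda)$ are dense modulo one, so different $t$ give different sequences. Each $Z_j$ jumps at most once as $t$ varies. Hence $(Z_1,\dots,Z_n)$ takes at most $n+1$ values, and the support is covered by $n+1$ intervals of length $C\zeta^n$. ∎

## 6 Stationary joint distribution at arbitrary slot

For $Y$ with law $\mu_\lambda$, define
$$B(\lambda)=EY,\qquad L(\lambda)=\frac{EY^2}{2EY}.$$

**Theorem 6.1.** *At an arbitrary slot, the queue length divided by $a$ converges in law to the distribution with density $\mu_\lambda((z,\infty))/B(\lambda)$, $z>0$. The joint distribution of the scaled queue length and server size has the following limits.*

- *On the event that FES is in progress, it is the law of $(z,y)$ under $dz\,\mu_\lambda(dy)/B(\lambda)$ restricted to $0<z<ms_F(y)$.*
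- *On the event that SOS is in progress, it is the law of $(z,py)$ under the same measure restricted to $ms_F(y)<z<ms(y)$.*

*Moreover, for every $\delta>0$, uniformly in $\lambda\in J$,*
$$B_a(\lambda)=B(\lambda_a)+O(a^{-1/2+\delta}),\qquad L_a(\lambda)=L(\lambda_a)+O(a^{-1/2+\delta}).\tag{10}$$

*Proof.* By the Markov renewal reward theorem, a mean over slots equals the expected sum over one stationary step, divided by the expected duration of the step.

Outside an event of negligible probability, $aX_0\le b$, so a service takes the whole queue. Outside a further such event, the following quantities are within $O(a\varepsilon_a)$ of their nominal values: the phase durations, the SOS count, and the number of arrivals in every initial stretch of the step. This follows from (A1), Hoeffding's inequality and a union bound. Thus, up to $O(\varepsilon_a)$, the scaled queue rises linearly from $(1-\sigma_0)X_0$ to $X_1$, by $m/a$ per slot.

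Let $\psi$ be Lipschitz, and put $\hat\psi(x)=\int_0^x\psi$. The sum of $\psi(\text{queue}/a)$ over the step is
$$\frac am\big[\hat\psi(X_1)-(1-\sigma_0)\hat\psi(X_0)\big]+O(a\varepsilon_a).$$
The exceptional event contributes a negligible amount to the expectation. This follows from the Cauchy–Schwarz inequality, since $X_0$, $X_1$ and the duration divided by $a$ have bounded moments.

By stationarity, the expected sum is $(a/m)E[\sigma_0\hat\psi(X_0)]+O(a\varepsilon_a)$. Divide by the same expression for $\psi=1$ and apply Theorem 5.1. The mean over slots is then $E\hat\psi(Y)/EY+O(a^{-1/2+\delta})$, where $Y$ has law $\mu_{\lambda_a}$. This gives the density and, with $\psi(z)=z$, the formula for $L_a$. The formula for $B_a$ follows directly from Theorem 5.1.

For the joint laws, sum a bounded Lipschitz function of both variables over the FES slots or over the SOS slots only. During these phases the scaled queue crosses $(0,ms_F(X_0))$ and $(ms_F(X_0),ms(X_0))$, respectively. The scaled server sizes are $X_0$ and $pX_0+O(\varepsilon_a)$. The same computation applies. ∎

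In particular, the energy saving factor of [1], which is the proportion of slots spent on vacation, converges to $1-mE[s(Y)]/B(\lambda)$.

## 7 Performance indices

In this section and the next, $(\Psi_a,\Psi)$ denotes either $(B_a,B)$ or, **provided (A3) holds**, $(L_a,L)$.

**Lemma 7.1.** *If $\lambda<\lambda'$ and $\lambda'-\lambda$ is below a small constant, then, with $\omega=\omega(\lambda)$ and $\omega'=\omega(\lambda')$,*
$$c(\lambda'-\lambda)-C(\omega'-\omega)\le\Psi(\lambda')-\Psi(\lambda)\le C(\lambda'-\lambda)-c(\omega'-\omega).$$

*Proof.* Put $Y=Y_{\lambda,\omega}$, $\hat Y=Y_{\lambda',\omega}$ and $Y'=Y_{\lambda',\omega'}$. By (4), $\hat Y-Y$ lies between two positive multiples of $\lambda'-\lambda$. By (9), $\hat Y-Y'$ is nonnegative, and its mean lies between two positive multiples of $\omega'-\omega$. This proves the statement for $B$.

Under (A3), Lemma 4.4(i) shows that all three variables lie in $[1,\bar x]$ for a constant $\bar x<2$. For variables $W\le W'$ with values in this interval, put $\Lambda=EW^2/EW\le\bar x$. Then
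$$\frac{EW'^2}{EW'}-\Lambda=\frac{E[(W'-W)(W'+W-\Lambda)]}{EW'}.$$
The factor $W'+W-\Lambda$ lies in $[2-\bar x,2\bar x]$. So the left side is comparable to $E(W'-W)$, and the statement for $L$ follows. ∎

Thus $\Psi$ increases strictly on every plateau, and the plateaus have full measure. Nevertheless, $\Psi$ fails to be nondecreasing on any interval on which $\omega$ is not constant. Otherwise the lemma would make $\omega$ Lipschitz there, with derivative zero almost everywhere.

**Theorem 7.2.** (i) *Uniformly in $\lambda\in J$,*
$$|\omega_a(\lambda)-\omega(\lambda)|\le\frac{2\chi(\lambda)+o(1)}{\log a},\qquad|\Psi_a(\lambda)-\Psi(\lambda)|\le\frac C{\log a}.$$

(ii) *If $\lambda$ is a fixed interior point of a plateau, then $\omega_a(\lambda)-\omega(\lambda)=O(a^{-k})$ for all $k$, and $\Psi_a(\lambda)-\Psi(\lambda)=O(a^{-1/2+\delta})$ for all $\delta>0$.*

(iii) *If $\lambda$ is an endpoint of the plateau of the reduced fraction $\ell/q$, then*
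$$\omega_a(\lambda)=\frac\ell q\pm\frac{2\chi(\lambda)+o(1)}{q\log a},$$
*with $+$ at the right endpoint and $-$ at the left. The difference $\Psi_a(\lambda)-\Psi(\lambda)$ has the opposite sign and is of exact order $1/\log a$.*

*Proof.* The statements on $\Psi$ follow from those on $\omega$, by Theorem 5.1, (10) and Lemma 7.1. Part (ii) follows because $\omega(\lambda_a)=\omega(\lambda)$ for large $a$. Write $\chi=\chi(\lambda)$ and fix a small $\delta>0$.

*Upper bounds.* Let $n=\lfloor(1-\delta)\log a/(2\chi)\rfloor$. By Lemma 4.5(i) and the continuity of $\chi$, no fraction with denominator at most $n$ lies strictly between $\omega(\lambda)$ and $\omega(\lambda_a)$. These values therefore differ by at most $1/n$, which proves (i). The neighbours of $\ell/q$ in the Farey sequence of order $n$ are at distances $1/(qq')$ with $q'>n-q$. This gives the upper bound on the size of the error in (iii).

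*Reduction of the lower bound to slips.* Call a block of $q$ letters a *slip* if its weight is not $\ell$. Suppose that $\lambda$ is the right endpoint. By (2) and Lemma 4.2, $\mathcal W(\lambda,\varepsilon_a)$ contains a word of length $q$ with weight greater than $\ell$, and one with weight at most $\ell$. It is $q$-balanced for large $a$, so all its slips have weight $\ell+1$. At the left endpoint they all have weight $\ell-1$. Hence, up to a negligible error,
$$q\,\omega_a(\lambda)-\ell=\pm\Pr(\sigma_0\cdots\sigma_{q-1}\text{ is a slip}).\tag{11}$$

Put
$$n_1=\lceil(1+\delta)\log a/(2\chi)\rceil,\qquad n_2=\lceil(1+2\delta)\log a/(2\chi)\rceil.$$
We shall show that $\sigma_0\cdots\sigma_{n_2-1}$ contains a slip with probability tending to one. By stationarity and a union bound, the probability in (11) is then at least $(1-o(1))/n_2$. Letting $\delta\to0$ proves (iii).

*A periodic pattern touches the threshold.* A word without slips is $q$-periodic. So it suffices to fix one of the finitely many regular $q$-periodic sequences $(u_j)$ with $\ell$ ones per period. Let $\mathcal E$ be the event that $X_0,\dots,X_{n_2}$ is an $\varepsilon_a$-orbit with word $u_0\cdots u_{n_2-1}$. We must show that $\Pr(\mathcal E)\to0$.

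By contraction, the recursion $z_{j+1}=f_{u_j}(z_j)$ has a unique $q$-periodic solution. It lies in $[0,M]$ and is continuous in $\lambda$. Suppose that $z_j>1$ whenever $u_j=1$, and $z_j<1$ whenever $u_j=0$. These inequalities persist for nearby parameters. The largest $z_j$ follows a vacation and the smallest follows a service, so the solution lies in $I$ and is an exact orbit. Then $\omega=\ell/q$ on a neighbourhood of $\lambda$, which is impossible at an endpoint.

Hence for some residue $j_0$ either $u_{j_0}=0$ and $z_{j_0}\ge1$, or $u_{j_0}=1$ and $z_{j_0}\le1$. We treat the first case. The second is the same with the sign of the noise reversed.

*The noise breaks the pattern.* Put $N_j=C\sum_{i=1}^j\zeta^{j-i}|e_i|$, with the constant from (3). Then $EN_j\le Ca^{-1/2}$. On $\mathcal E$, (3) and Lemma 4.4(ii) give
$$|X_j-z_j|\le a^{-1/2}+N_j,\qquad n_1\le j<n_2.$$

Call $j\in[n_1,n_2-2]$ a *trial* if $j+1\equiv j_0\pmod q$. The number $k_a$ of trials tends to infinity. Fix $H$, and call a trial *good* if $N_j\le Ha^{-1/2}$. This event belongs to $\mathcal F_j$. By Markov's inequality, the probability that fewer than half of the trials are good is at most $C/H$.

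On $\mathcal E$, no good trial can have $e_{j+1}>(H+1)a^{-1/2}$. Indeed, $f_{u_j}$ is 1-Lipschitz, so this would give $X_{j+1}>z_{j+1}\ge1$, whereas $u_{j+1}=0$. Conditioning at successive good trials and using Lemma 3.1(ii), we obtain
$$\Pr(\mathcal E)\le C/H+(1-c_{H+1})^{k_a/2}.$$
Let $a\to\infty$ and then $H\to\infty$. ∎

## 8 Sensitivity analysis

Fix $\gamma\in(0,1/2)$ and put $h=a^{-\gamma}$. Consider the grid $\lambda^{(i)}=\min J+ih$ in $J$. We call $i$ a *peak* if
$$\Psi_a(\lambda^{(i-1)})<\Psi_a(\lambda^{(i)})\ge\Psi_a(\lambda^{(i+1)}).$$
These are the local maxima that an exact sensitivity plot of mesh $h$ would display.

**Theorem 8.1.** *Let $\mathcal N_a$ be the number of peaks of the mean batch size or, under (A3), of the mean queue length. Then*
$$\lim_{a\to\infty}\frac{\mathcal N_a}{(\log a)^2}=\frac{3\gamma^2}{\pi^2}\int_J\frac{d\omega(\lambda)}{\chi(\lambda)^2}.$$
*The limit is positive unless $\omega$ is constant on $J$.*

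*Proof.* Call an interval between consecutive grid points a *cell*. It is an *ascent* if $\Psi_a$ is strictly larger at its right end. Since $\gamma<1/2$, Theorem 5.1 and (10) give, uniformly in $\lambda$,
$$\lambda_a=\lambda+o(h),\qquad\Psi_a(\lambda)=\Psi(\lambda_a)+o(h).\tag{12}$$
By Lemma 7.1, for large $a$, every cell whose $K\varepsilon_a$-neighbourhood lies in one plateau is an ascent.

Fix a closed subinterval $J'\subset J$, and let $\Omega$ be the length of $\omega(J')$. Choose constants with $0<\chi_-<\chi<\chi_+$ on $J'$. We use the classical count of Farey fractions: an interval of length $\Omega$ in $[0,1]$ contains
$$3\Omega n^2/\pi^2+O(n\log n)\tag{13}$$
reduced fractions with denominator at most $n$.

*Upper bound.* Take $n=\lceil\gamma\log a/\chi_-\rceil$ and remove from $J'$ the plateaus of order at most $n$. The number of remaining intervals is given by (13). By Lemma 4.5(ii), each has length $o(h)$.

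A cell in $J'$ that is not an ascent lies within $K\varepsilon_a$ of one of these intervals or of an end of $J'$. Each interval or end affects at most two cells, and these are adjacent. A peak is an ascent followed by a non-ascent, so two adjacent cells cannot both be the non-ascent of a peak. Thus $J'$ contains at most $3\Omega n^2/\pi^2+O(n\log n)$ peaks.

*Lower bound.* Take $n=\lfloor\gamma\log a/\chi_+\rfloor$, and consider the plateaus of order at most $n$ whose values are interior to $\omega(J')$. By Lemma 4.5(i), their lengths divided by $h$ tend to infinity uniformly. By Lemma 4.5(ii), consecutive ones are separated by a distance $O(a^{-c})$. Their values differ by at least $n^{-2}$.

For two consecutive plateaus, let $\lambda$ be the last grid point whose $K\varepsilon_a$-neighbourhood lies in the first. Let $\lambda'$ be the first such point for the second. The cell ending at $\lambda$ is an ascent. By (12) and Lemma 7.1,
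$$\Psi_a(\lambda')-\Psi_a(\lambda)\le O(a^{-c})-cn^{-2}<0.$$
So there is a peak in $[\lambda,\lambda')$. These intervals are disjoint for different pairs. By (13), $J'$ contains at least $3\Omega n^2/\pi^2-O(n\log n)$ peaks.

After division by $(\log a)^2$, every limit point of the number of peaks in $J'$ lies between
$$\frac{3\gamma^2\Omega}{\pi^2\chi_+^2}\qquad\text{and}\qquad\frac{3\gamma^2\Omega}{\pi^2\chi_-^2}.$$
Sum over a finite partition of $J$ and refine it. Since $\chi$ is continuous and positive, both sums converge to the stated integral. ∎

## 9 A particular case with numerical illustration

As in the sensitivity study of [1], let the group size have generating function $0.4z+0.3z^2+0.3z^3$, and let FES take $r+1$ slots. We choose $p=1/2$ and $b=2a$. SOS for $y$ customers is a sum of $y$ independent geometric times of mean $2$, and every vacation lasts $2a$ slots.

With $\varrho=2m=3.8\lambda$,
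$$f_0(x)=x+\varrho,\qquad f_1(x)=\varrho x,\qquad\chi=\omega\log(1/\varrho).$$
Assumptions (A1)–(A3) hold on every compact range of $\varrho$ in $(0,1)$. Formula (7) becomes $Y=\sum_{i\ge1}\varrho^ik_i$. Here $k_i$ is the number of vacations following the $i$th previous service, and $Ek_i=1/\omega-1$. Hence
$$B=\frac{\varrho\,(1-\omega)}{\omega\,(1-\varrho)}.$$

For a rational frequency at most $1/2$, the atoms of the periodic pattern form an exact orbit when they all lie in $[1,1+\varrho)$. On the plateau they must lie in $[1,1+\varrho]$. Solving the resulting polynomial inequalities gives Table 1.

**Table 1.** Some plateaus, with values rounded to three decimals.

| $\omega$ | Atoms of $\mu_\lambda$ | Range of $\varrho$ | $B$ at left end | $B$ at right end |
|---|---|---|---|---|
| 1/3 | 1 | 0.333–0.414 | 1.000 | 1.414 |
| 3/8 | 3 | 0.421–0.432 | 1.213 | 1.266 |
| 2/5 | 2 | 0.434–0.466 | 1.151 | 1.307 |
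| 3/7 | 3 | 0.469–0.484 | 1.180 | 1.251 |
| 1/2 | 1 | 0.500–0.618 | 1.000 | 1.618 |

Raising $\varrho$ from $\sqrt2-1$ to $1/2$ adds about 21% to the traffic. It lowers the limiting mean batch size from $\sqrt2\,a$ to $a$, and the limiting mean queue length from $a/\sqrt2$ to $a/2$. Both fall by about 29%.

At $\varrho=1/2$, Theorem 7.2(iii) and (10) give
$$\omega_a=\frac12-\frac{1+o(1)}{2\log_2a},\qquad B_a=1+\frac{2+o(1)}{\log_2a}.$$
To leading order, the threshold must be squared to halve the error of the limiting formula at this point.

## 10 Conclusion and future scope

Under (A1) and (A2), the large-batch queue locks into rotation patterns of services and vacations, and these patterns determine its queue occupancy and server size. Inside a plateau, extra traffic enlarges the batches. Between plateaus, it removes vacations and makes the batches smaller. The randomness of the arrivals blurs the patterns whose period exceeds a constant multiple of $\log a$. This accounts for both the $1/\log a$ error and the $(\log a)^2$ peaks.

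We have not treated single vacations, a binding capacity, or durations with fluctuations of order $a$. Our count of peaks concerns grids of mesh $a^{-\gamma}$ with $\gamma<1/2$. It remains open whether finer grids reveal more peaks to leading order, and whether (A3) can be removed.
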